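\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\medskip\noindent proof) }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Worst-case Rates and a Root-$n$ Criterion for Convolution-type Distribution Function Estimates in Non-linear Auto-regressive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the uniform distance between the empirical and the convolution-type distribution function estimates for the standardized observations of a non-linear autoregression, both computed at the true specification. For every innovation law and sample size $n$, the largest expected distance over all measurable mean and volatility functions is expressed through L\'evy's concentration function, up to an additive $O(n^{-1/2})$ and a factor $O(\log^* n)$. The factor is bounded for piecewise monotone innovation densities, but not in general. For such densities, a functional central limit theorem holds for all stationary ergodic models if and only if $\E|\log|\epsilon-a||<\infty$ for every real $a$. No contraction or mixing condition is used. A specification test with finite-sample level under every innovation law follows.
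\end{abstract}

\section{Introduction}

Let a time series follow the model
\begin{equation}\label{model}
X_i=\mu(X_{i-1})+\sigma(X_{i-1})\epsilon_i ,
\end{equation}
where $\mu$ and $\sigma>0$ are Borel functions and the innovations $\epsilon_i$ are iid with cumulative distribution function (c.d.f.) $F$. This paper asks when the convolution-type specification test for (\ref{model}) keeps its root-$n$ rate if nothing is assumed about the dependence of the series.

A\"{i}t-Sahalia (1996) and Corradi and Swanson (2005) test a dynamic model through its marginal law. Kim, Zhang and Wu (2015) remove the need for a closed form of that law by means of a convolution density estimate; see also Truquet (2019). Kim and Kim (2016), later published as Kim, Koul and Kim (2023), pass to distribution functions in order to gain the root-$n$ rate. They write (\ref{model}) as
\begin{equation}\label{add}
Y_i=U_i+\epsilon_i,\qquad Y_i=\frac{X_i}{\sigma(X_{i-1})},\qquad U_i=\frac{\mu(X_{i-1})}{\sigma(X_{i-1})},
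\end{equation}
and compare a direct c.d.f.\ estimate with a convolution estimate. Their theory is developed for a homoskedastic contraction with smooth $F$. Dependence conditions matter here, since persistence can badly distort tests based on the marginal law (Pritsker, 1998).

At a fixed point, the difference of the two estimates is essentially a martingale, so dependence is harmless. The difficulty is uniformity in the point. For general adapted sequences even the uniform martingale law of large numbers fails for half-lines (Rakhlin, Sridharan and Tewari, 2015). Positive results use small shifts $U_i$ (Koul and Ossiander, 1994), conditions on conditional densities (Wu, 2008; Mineiro and Howard, 2023), or an entropy integral with bracketing (van de Geer, 1995; Nishiyama, 2000). For the related problem of learning thresholds online, Rakhlin, Sridharan and Tewari (2011) and Haghtalab, Roughgarden and Shetty (2024) obtain the root-$n$ rate up to logarithms under bounded densities. To our knowledge, neither the rate for a general $F$ nor a necessary and sufficient condition for the root-$n$ rate has been found.

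The answer involves L\'evy's concentration function $Q(r)=\sup_x\PP(x\le\epsilon\le x+r)$. Put $q=\min(Q,1-Q)$ and
\begin{equation}\label{D}
D(\lambda)=\int_0^\infty q(r)\one\{q(r)>\lambda\}\frac{dr}{r},\qquad
\lambda_n=\inf\{\lambda>0:D(\lambda)\le n\lambda^2\}.
\end{equation}
Let $R_n$ be the supremum, over all models (\ref{model}) with innovation law $F$, of the expected uniform distance between the two estimates computed at the true $\mu$ and $\sigma$. We prove that
\[
c\,(\lambda_n+n^{-1/2})\ \le\ R_n+n^{-1/2}\ \le\ C\,(\lambda_n\log^*n+n^{-1/2})
\]
for every $F$ and $n$, where $c,C$ are absolute constants and $\log^*$ is the iterated logarithm. The upper bound comes with a sub-Gaussian tail and needs no stationarity. If $F$ has a density with finitely many monotone pieces, the factor $\log^*n$ can be dropped, with $C$ depending on the number of pieces. For such $F$, the functional central limit theorem holds for every stationary ergodic model exactly when
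\begin{equation}\label{log}
\E\big|\log|\epsilon-a|\big|<\infty\quad\text{for every }a\in\R .
\end{equation}
This is strictly weaker than the bracketing condition; see Section 4. We also construct a density for which the factor $\log^*n$ cannot be replaced by a constant. The smallest possible factor is not determined. All lower bounds use discontinuous $\mu$ and $\sigma$, so they make no claim about the subclass of contractions.

Ordinary chaining charges all $n$ observations to every scale. The main idea below is that the scales have to share them. Once the shifts have spent enough time in a short interval, that interval belongs to a small predictable list, and few choices remain at the coarser scale.

The paper proceeds as follows. Section 2 gives the assumptions, the lemmas and the rate theorems. Section 3 derives the limit theorem and the specification test. Section 4 contains examples.

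\section{Methodology}

Define the empirical and the convolution-type c.d.f.\ estimates by
\[
\hat F_e(x)=\frac1n\sum_{i=1}^n\one\{Y_i\le x\},\qquad
\hat F_c(x)=\frac1{n^2}\sum_{i,j=1}^n\one\{U_i+\epsilon_j\le x\}.
\]
Write $\|\cdot\|$ for the supremum norm on $\R$ and $\Delta_n=\|\hat F_e-\hat F_c\|$. Smoothing both estimates with the same probability kernel cannot increase $\Delta_n$, so no bandwidth is introduced. Let $H_n$ and $F_n$ be the empirical c.d.f.s of the $U_i$ and the $\epsilon_i$, and put
\[
M_n(x)=\sum_{i=1}^n\big[\one\{Y_i\le x\}-F(x-U_i)\big].
\]
Then
\begin{equation}\label{dec}
\hat F_e(x)-\hat F_c(x)=\frac{M_n(x)}{n}-\int(F_n-F)(x-u)\,dH_n(u).
\end{equation}
The last term is at most $\|F_n-F\|$ in absolute value, and by Massart (1990),
\begin{equation}\label{dkw}
\PP(\|F_n-F\|>t)\le2e^{-2nt^2},\qquad\text{so that}\qquad \E\|F_n-F\|\le2n^{-1/2}.
\end{equation}
It therefore suffices to study $M_n$.

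\subsection{Assumptions}

The letters $c,C$ denote positive absolute constants that may change between occurrences. The function $Q$ is nondecreasing, right-continuous and subadditive, and the supremum defining it is attained. For $x\ge1$, $\log^*x$ is the least $j\ge1$ such that $j$ applications of $\log_2$ take $x$ to a number at most one. Put
\[
D^*(\lambda)=\int_0^\infty q(r)\Big(\log^*\frac1{q(r)}\Big)^2\one\{q(r)>\lambda\}\frac{dr}r ,
\]
and define $\lambda_n^*$ from $D^*$ as in (\ref{D}). By monotone convergence, $D(\lambda_n)\le n\lambda_n^2$, and likewise for $D^*$. Since $D^*(\lambda)\le(\log^*n)^2D(\lambda)$ for $\lambda\ge n^{-1/2}$,
\begin{equation}\label{star}
\lambda_n\le\lambda_n^*\le\max(\lambda_n\log^*n,\ n^{-1/2}).
\end{equation}

\hd{Assumption 1.} {\it $Y_i=U_i+\epsilon_i$, where, for some filtration $(\mathcal I_i)$, $U_i$ is $\mathcal I_{i-1}$-measurable, and $\epsilon_i$ is $\mathcal I_i$-measurable and independent of $\mathcal I_{i-1}$ with non-degenerate c.d.f.\ $F$.}

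\hd{Assumption 2.} {\it There are $k\ge1$ break points $a_1<\dots<a_k$ such that $F$ is convex or concave on each of the $k+1$ open intervals they determine.}

\medskip
Assumption 1 is always in force. A solution of (\ref{model}) means one in which $\epsilon_i$ is independent of the past, with any initial law. The upper bounds use only Assumption 1 on the dynamics, so they allow any number of lags, unit roots and explosive behavior. Assumption 2 is imposed only where stated. It holds for every density with finitely many monotone pieces, bounded or not.

\subsection{Lemmas for the upper bound}

The first lemma is a form of Freedman's (1975) inequality that can be summed over infinitely many martingales.

\hd{Lemma 1.} {\it Let $G=\sum_{i=1}^n\xi_i$, where the $\xi_i$ are martingale differences with $|\xi_i|\le1$. Let $W=\sum_{i=1}^ns_i$, where $s_i\ge\E(\xi_i^2|\mathcal I_{i-1})$ is $\mathcal I_{i-1}$-measurable. For $0<\eta\le1$ and $z\ge2$,}
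\[
\PP(|G|\ge\eta W+z/\eta)\le3e^{-z}\eta^2\,\E W .
\]

\pf Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning shows that $Z=\cosh(\eta G)e^{-\eta^2W}$ has mean at most one. Hence $Z-1+\eta^2W$ is nonnegative with mean at most $\eta^2\E W$. On the stated event it is at least $e^z/2-1\ge e^z/3$. Apply Markov's inequality. \eop

For Lemmas 2--4, suppose that $Q(0)<1/2$, and fix $0<\lambda<1/2$ with $D(\lambda)<\infty$. Let $N\ge1$ satisfy $2^{-N-1}\le\lambda<2^{-N}$. Two cases are treated together.

\emph{Case I: Assumption 2 holds.} Put $\bar D=D$, $w_m=1$ and $\beta_m=4^{-|m|}$ for $m\in\mathbb Z$.

\emph{Case II: $F$ is arbitrary.} Put $\bar D=D^*$ and $k=1$, and keep $w_m,\beta_m$ for $m\le0$. Let $b_1=8$ and $b_{j+1}=2^{b_j/2}$, and let $j(m)$ be the least $j$ with $m\le b_j$. For $m\ge1$ put
\[
w_m=j(m)^{-2},\qquad \beta_m=4^{-b_{j(m)}} .
\]
Since $b_{j+1}/4\ge2^{b_j/4}$, we have $j(m)\le\log^*(2^m)$ for $m\ge0$. In both cases,
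\begin{equation}\label{beta}
\beta_m\le4^{-|m|},\qquad\log(1/\beta_m)\le C2^{|m|/2},\qquad 1\le1/w_m\le(1+|m|)^2 .
\end{equation}

Let $\chi(u)=\inf\{r\ge0:Q(r)\ge u\}$. A change of scale does not affect $\|M_n\|$ or $\bar D$, so assume $\chi(1/2)=1$. For $0<u\le1/2$,
\begin{equation}\label{chi}
\log\frac1{\chi(u)}=\int_0^1\one\{q(r)\ge u\}\frac{dr}r,\qquad
\log\chi(1-u)=\int_1^\infty\one\{q(r)>u\}\frac{dr}r .
\end{equation}
In particular $\chi(u)>0$ for $u>\lambda$. Put $r_0=1$ and, for $1\le m\le N$,
\[
r_m=4^{-m}\lfloor\chi(2^{-m})\rfloor_2,\qquad r_{-m}=4^m\lceil\chi(1-2^{-m})\rceil_2 ,
\]
where the brackets round down or up to an integer power of two. Each ratio $r_m/r_{m+1}$ is an integer and is at least four. Let $L_m$ be its logarithm.

\hd{Lemma 2.} {\it Let $\epsilon'$ be an independent copy of $\epsilon$. Then}
\begin{gather*}
Q(r_m)\le2^{-m}\quad(m\ge0),\qquad
\E\min(1,|\epsilon-\epsilon'|/r_m)\le3\cdot2^{-|m|}\quad(m\le0),\\
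\sum_{m=-N}^{N-1}\frac{L_m}{2^{|m|}w_m}\le C(1+\bar D(\lambda)).
\end{gather*}

\pf The first two bounds are trivial for $m=0$. For $m\ge1$ the first follows from $r_m<\chi(2^{-m})$. For $m\le-1$, both $\epsilon$ and $\epsilon'$ lie in a fixed interval of length $4^{-|m|}r_m$ with probability at least $1-2^{1-|m|}$. This gives the second.

For the third, note that $L_m\le C(1+m)+\log(1/\chi(2^{-m-1}))$ for $m\ge0$, and $L_m\le C|m|+\log\chi(1-2^{-|m|})$ for $m<0$. Insert (\ref{chi}) and sum under the integrals. On $r>1$ the integrand is at most $2q\one\{q>\lambda\}$. On $r<1$ it is
\[
\sum_{m=0}^{N-1}2^{-m}w_m^{-1}\one\{q\ge2^{-m-1}\},
\]
which vanishes unless $q>\lambda$. If $m_0$ is the first contributing index, then $q\le2^{-m_0}\le2q$. Since $j(m_0+i)\le(1+i)j(m_0)$, the sum is at most $Cq/w_{m_0}$. This is $Cq$ in Case I and at most $Cq(\log^*(1/q))^2$ in Case II. \eop

Let $\mathcal V_m$ be the partition of $\R$ into the cells $(lr_m,(l+1)r_m]$, $l\in\mathbb Z$. These partitions are nested. Write $v_m(x)$ for the cell containing $x$, and put
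\[
p_i(v)=\PP(Y_i\in v\,|\,\mathcal I_{i-1}),\qquad s_i(v)=\min\{p_i(v),\,3\cdot2^{-|m|}\},\qquad v\in\mathcal V_m .
\]
In Case I with $m\ge1$, let $A_i(v)$ be the indicator that $v$ or one of its two neighbors contains one of the points $U_i+a_1,\dots,U_i+a_k$. Otherwise let $A_i(v)=p_i(v)$. Define
\[
\tau(v)=\max\Big\{0\le t\le n:\sum_{i\le t}A_i(v)\le n\beta_m\Big\},\qquad v\in\mathcal V_m .
\]
The event $\{i\le\tau(v)\}$ belongs to $\mathcal I_{i-1}$. Since $\sum_{v\in\mathcal V_m}A_i(v)\le3k$,
\begin{equation}\label{list}
\#\{v\in\mathcal V_m:\tau(v)<n\}\le3k/\beta_m .
\end{equation}
For $v'\in\mathcal V_{m+1}$ with parent $v\in\mathcal V_m$, put $W(v')=\sum_{i\le\tau(v')}s_i(v)$. Each term of the next sum is trivially at most $3n$. The lemma says that the whole sum is of the same order.

\hd{Lemma 3.} {\it For every $x$,}
\[
\sum_{m=-N}^{N-1}w_m2^{|m|}\,W(v_{m+1}(x))\le Cn .
\]

\pf Write $v_m=v_m(x)$ and $\tau_m=\tau(v_m)$. The term $m=0$ is at most $n$. At a level where $A_i=p_i$, splitting the sum at $\tau_m$ gives
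\begin{equation}\label{tel}
2^{|m|}W(v_{m+1})\le n2^{-|m|}+3(\tau_{m+1}-\tau_m)_+ .
\end{equation}
If $A_i=p_i$ also at level $m+1$ and $\beta_{m+1}\ge\beta_m$, then $\tau_{m+1}\ge\tau_m$, because $v_{m+1}\subset v_m$. Thus the differences in (\ref{tel}) telescope over $m<0$, and these levels contribute at most $4n$.

In Case II, consider the levels $m\ge1$ with $j(m)=j$. All their differences except the last telescope, so the positive parts sum to at most $2n$. The weights $j^{-2}$ are summable, which settles this case.

In Case I, consider the pairs $(i,m)$ with $m\ge1$ and $i\le\tau_{m+1}$. Each contributes $2^mp_i(v_m)\le1$. At level $m$ at most $n\beta_{m+1}$ of them have $A_i(v_{m+1})=1$, so such pairs contribute at most $n$ altogether.

For the remaining pairs fix $i$. The indicator $A_i(v_m)$ is nonincreasing in $m\ge1$. If $m^*$ is the first level at which it vanishes, these pairs have $m\ge m^*-1$. The function $F(\cdot-U_i)$ is convex or concave on the union of $v_{m^*}$ and its neighbors. Hence its slope over a subinterval of $v_{m^*}$ is at most its slope over one of the neighbors. For $m\ge m^*$ this gives
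\[
2^mp_i(v_m)\le2^m\,\frac{r_m}{r_{m^*}}\,Q(r_{m^*})\le2^{-(m-m^*)} .
\]
So the remaining pairs contribute at most $3$ for each $i$. \eop

Let $\Pi_mf(x)$ be the Lebesgue average of $f$ over $v_m(x)$.

\hd{Lemma 4.} {\it Let $z\ge2$. With probability at least $1-Cn\lambda^2e^{-z}$, for all integers $0\le h\le N$,}
\[
\|M_n-(\Pi_h-\Pi_{-h})M_n\|\le C\Big(n\lambda+z+\log\frac1\lambda\Big)
+\frac C\lambda\Bigg(\sum_{\substack{-N\le m<N\\|m|\ge h}}\frac{L_m}{2^{|m|}w_m}+\frac{z+\log k}{2^{h/4}}\Bigg).
\]

\pf For a cell $v$ let $\phi_v(y)=|v|^{-1}\int_v\one\{y\le x\}dx$. On a cell $v'\in\mathcal V_{m+1}$ with parent $v$, the function $(\Pi_{m+1}-\Pi_m)M_n$ equals $\sum_i\xi_i$, where
\[
\xi_i=g(Y_i)-\E(g(Y_i)|\mathcal I_{i-1}),\qquad g=\phi_{v'}-\phi_v .
\]
The function $g$ vanishes outside $v$. Since $\phi_v$ and $\phi_{v'}$ are both nonincreasing, $|g(y)-g(y')|\le\min(1,|y-y'|/r_{m+1})$. Hence $|\xi_i|\le1$, and $\E(\xi_i^2|\mathcal I_{i-1})\le s_i(v)$ by Lemma 2.

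Apply Lemma 1 to $\sum_{i\le\tau(v')}\xi_i$, with $\eta=\lambda w_m2^{|m|}$ and with $z+L_m+3|m|$ in place of $z$. The variance bounds $W(v')$ sum over $v'\in\mathcal V_{m+1}$ to at most $ne^{L_m}$.

Apply it also to $\sum_{\tau(v')<i\le n}\xi_i$, with $\eta=\lambda2^{3|m|/4}$ and with $z+\log(3k/\beta_{m+1})+3|m|$ in place of $z$. Here each variance bound is at most $3n2^{-|m|}$, and by (\ref{list}) at most $3k/\beta_{m+1}$ of them are nonzero.

The exceptional events at level $m$ have total probability at most $Cn\lambda^2e^{-z}(4e^{-3})^{|m|}$. Outside them, by (\ref{beta}), every $x$ satisfies
\begin{align}
|(\Pi_{m+1}-\Pi_m)M_n(x)|\le{}&\lambda w_m2^{|m|}W(v_{m+1}(x))+3n\lambda2^{-|m|/4}\nonumber\\
&+\frac1\lambda\Big(\frac{L_m}{2^{|m|}w_m}+C\,\frac{z+\log k}{2^{|m|/4}}\Big).\label{link}
\end{align}

It remains to treat the two ends of the chain. For $x\in v\in\mathcal V_N$,
\[
|M_n(x)-\Pi_NM_n(x)|\le\sum_i[\one\{Y_i\in v\}+p_i(v)],\qquad p_i(v)\le2\lambda .
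\]
Also $\|\Pi_{-N}M_n\|\le\sum_i\zeta(\epsilon_i)$, where $\zeta(e)=\E\min(1,|e-\epsilon'|/r_{-N})$ and $\E\zeta(\epsilon)\le6\lambda$. Apply Lemma 1 to the centered counts of all $v\in\mathcal V_N$ and to the centered sum of the $\zeta(\epsilon_i)$, with $\eta=1$ and with $z+2\log(1/\lambda)$ in place of $z$. The variance bounds sum to at most $2n$. Hence both ends are at most $12n\lambda+z+2\log(1/\lambda)$, outside probability $6n\lambda^2e^{-z}$. Add (\ref{link}) over $m\ge h$ and $m<-h$, and use Lemma 3. \eop

\subsection{Lemmas for the lower bound}

A \emph{finite rule} of length $n$ sets $U_i=u_i(\gamma(\epsilon_1),\dots,\gamma(\epsilon_{i-1}))$ for $i\le n$, where $\gamma$ is a Borel function with finitely many values. Let $\Gamma_n$ be the supremum of $\E\|M_n\|$ over finite rules. The next proof adapts the staged bisection used for regret lower bounds by Ben-David, P\'al and Shalev-Shwartz (2009).

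\hd{Lemma 5.} {\it For every $F$ and $n$, $\Gamma_n\ge cn\lambda_n$.}

\pf Let $0<\lambda<\lambda_n$ and $\psi=q\one\{q>\lambda\}$. We have $\int_1^3\sum_{j\in\mathbb Z}\psi(a3^j)\,da/a=D(\lambda)>n\lambda^2$. Hence there are $h_1,\dots,h_J>0$ with $h_{j+1}\le h_j/3$ such that the numbers $q_j=q(3h_j/2)$ exceed $\lambda$ and sum to at least $n\lambda^2/2$. Choose integers $0\le n_j\le\lceil q_j/\lambda^2\rceil$ with $n/2\le\sum_jn_j\le n$. Then
\begin{equation}\label{alloc}
\min\{n_jq_j,\sqrt{n_jq_j}\}\ge n_j\lambda/\sqrt2 .
\end{equation}
Divide time into consecutive stages of lengths $n_j$. Choose $c_j$ so that $(c_j+h_j/2,\,c_j+h_j]$ has $F$-mass at least $Q(h_j/3)\ge q_j/5$.

We define bits $B_J,\dots,B_1$ backwards, each depending only on the innovations of its own stage. Put $\rho_j=\sum_{l>j}B_lh_l\in[0,h_j/2]$ and
\begin{gather*}
g_j(e)=\PP(c_j+\rho_j<e\le c_j+h_j+\rho_j),\\
T_j=\sum_{i\text{ in stage }j}[g_j(\epsilon_i)-\E g_j(\epsilon)],\qquad B_j=\one\{T_j>0\}.
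\end{gather*}
In stage $j$ use $U_i=\sum_{l<j}B_lh_l-c_j$, and after the last stage use $U_i=0$. This is a finite rule, since each $g_j$ has finitely many values.

Let $x^*=\sum_jB_jh_j$. In stage $j$ we have $x^*-U_i=c_j+B_jh_j+\rho_j$, and $\rho_j$ is independent of that stage. So the stage contributes $\E B_jT_j=\E|T_j|/2$ to $\E M_n(x^*)$. The times after the last stage contribute zero.

Now $g_j=1$ on $(c_j+h_j/2,c_j+h_j]$ and $g_j=0$ outside $[c_j,c_j+3h_j/2]$. Each value thus has probability at least $q_j/5$. So the law of $g_j(\epsilon)$ is a mixture in which a fair coin has weight $2q_j/5$. Let $K$ be the binomial number of coins in the stage. Conditioning on everything except the outcomes of the coins, Khintchine's and H\"older's inequalities give
\[
\E|T_j|\ge c\,\E\sqrt K\ge c\,(\E K)^{3/2}(\E K^2)^{-1/2}\ge c\min\{n_jq_j,\sqrt{n_jq_j}\}.
\]
Sum over $j$, use (\ref{alloc}), and let $\lambda\uparrow\lambda_n$. \eop

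In Lemma 5 the scales take turns. The next law has enough peaks for a single shift to serve many scales at once.

\hd{Lemma 6.} {\it There is an absolutely continuous $F$ with compact support such that $D(0)<\infty$ and $\Gamma_n/\sqrt n\to\infty$.}

\pf (i) \emph{The law.} It is a sum of combs $s=1,2,\dots$, grouped into consecutive generations $g=1,2,\dots$. Starting from $\Lambda_0=0$, define recursively
\[
\delta_s=9^{-\Lambda_{s-1}},\qquad\pi_s=2^{-s}\delta_s/4,\qquad \ell_s=\lceil d_s/\pi_s\rceil+s,\qquad\Lambda_s=\Lambda_{s-1}+\ell_s .
\]
Here, if generation $g$ starts at comb $s_0$, it has $K_g=2^{\Lambda_{s_0-1}}$ combs, each with $d_s=1/(g^2K_g)$. Thus $\sum_sd_s<\infty$.

Comb $s$ starts from the intervals $[l\delta_s,l\delta_s+\delta_{s+1})$, for the integers $l$ with $0\le l\delta_s<4$. From each of them remove the intervals of all later combs. This removes a fraction at most $\sum_{t>s}9^{-\ell_t}<1/2$. The remaining sets, called teeth, are pairwise disjoint. Spread mass $\pi_s$ uniformly on each tooth of comb $s$. The total mass is one; let $\epsilon^0$ have this law. Put $\epsilon=\epsilon^0+5(1-\varsigma)$, where $\varsigma$ is an independent fair sign.

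Comb $s$ gives an interval of length $r$ mass at most $\pi_s\min(2r/\delta_{s+1},\,r/\delta_s+2)$. The integral of this bound against $dr/r$ over $(0,1)$ is at most
\[
2\pi_s+\pi_s/\delta_s+2\pi_s\log(1/\delta_{s+1})\le C(d_s+s2^{-s}).
\]
As the support is bounded, $D(0)<\infty$.

(ii) \emph{Aiming all combs at once.} Fix $G$, and let $1,\dots,S$ be the combs of the first $G$ generations. Given targets $y_1,\dots,y_S\in[0,1]$, put $u_0=-1$ and choose $u_s\in(u_{s-1}-\delta_s,u_{s-1}]$ with $y_s-u_s\in\delta_s\mathbb Z$. Then $y_s-u_s\in[0,4)$ and $0\le u_s-u_S\le2\delta_{s+1}$. So the single shift $u_S\in[-3,-1]$ moves a tooth of each comb $s$ to within $2\delta_{s+1}$ of $y_s$. Call these teeth active.

(iii) \emph{The rule.} Consider the middle-thirds tree of $[0,1]$. A node of depth $d$ is an interval of length $3^{-d}$, and its children are its outer thirds. Comb $s$ serves the depths $\Lambda_{s-1}\le d<\Lambda_s$. To serve a node for a period of time, it takes the midpoint as its target. The shifted active tooth then lies in the open middle third, because $2\delta_{s+1}<3^{-d}/6$. Let $T$ be the sum of the signs $\varsigma_i$ over those times of the period at which $\epsilon_i^0$ falls in this active tooth. The search moves to the right child if $T>0$, and to the left child otherwise.

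All generations work simultaneously. Generation $g$ runs a separate search below each of the $K_g$ nodes at its initial depth, numbered $\nu=1,\dots,K_g$. It divides time into $2K_g$ equal slots, up to rounding. Its $j$th comb $s$ works on search $\nu$ during slot $\nu+j$, starting where the preceding comb stopped, and splits the slot equally among its $\ell_s$ depths. No comb has two tasks at once. An idle comb has target $0$. By (ii), this defines a finite rule.

Write $T_{\nu,d}$ for the sum in search $\nu$ at depth $d$. At time $n$, join the searches from the root down: the end of the selected search in generation $g$ selects a search $\nu_{g+1}$ in the next one. Let $x^*$ be the left end point of the final node.

(iv) \emph{The gain.} With $Y_i^0=U_i+\epsilon_i^0$, every $x\in[0,1]$ satisfies
\[
M_n(x)-M_n(x+10)=\sum_i\varsigma_i\big(\one\{Y_i^0\le x\}-1/2\big).
\]
Hence $2\Gamma_n\ge\E\sum_i\varsigma_i\one\{Y_i^0\le x^*\}$.

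Let $J_i$ be the comb whose active tooth contains $\epsilon_i^0$, with $J_i=0$ if there is none. The pair $(J_i,\varsigma_i)$ is independent of $\mathcal I_{i-1}$, and $\PP(J_i=s)=\pi_s$. Therefore $\varsigma_i$ is independent of $\mathcal I_{i-1}$, $\epsilon_i^0$ and the later pairs taken together. When $\varsigma_i$ enters no sum $T_{\nu,d}$, these determine $Y_i^0$ and $x^*$. Such terms have mean zero.

Given $(J_i)$, the sums $T_{\nu,d}$ are independent and symmetric, and $\nu_g$ depends only on the sums of earlier generations. In generation $g$, the terms of $T_{\nu,d}$ contribute $T_{\nu,d}^+$ if $\nu=\nu_g$. Otherwise they contribute $T_{\nu,d}\one\{\nu\text{ lies left of }\nu_g\}$, which has mean zero. The number of terms in $T_{\nu,d}$, divided by $n$, tends in probability to $\pi_s/(2K_g\ell_s)$. Khintchine's inequality now gives
\[
\liminf_{n\to\infty}\frac{\Gamma_n}{\sqrt n}\ge c\sum_{g\le G}\ \sum_{s\text{ in generation }g}\ell_s\sqrt{\frac{\pi_s}{K_g\ell_s}}\ge c\sum_{g\le G}\frac1g .
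\]
Let $G\to\infty$. \eop

These rules need memory. In the first-order model (\ref{model}), the volatility can supply it.

\hd{Lemma 7.} {\it (a) The supremum of $\E\|M_n\|$ over the models (\ref{model}) with $X_0=0$ is at least $\Gamma_n$. (b) If $\Gamma_n/\sqrt n\to\infty$, then some model (\ref{model}) has a stationary ergodic solution for which $\|M_n\|/\sqrt n$ is not bounded in probability.}

\pf Consider a machine with states $s=0,1,\dots$. In state $s$ it uses the shift $u_s$ and moves to $\Psi(s,\epsilon)$, which has finitely many possible values. A finite rule is such a machine: its states are the words $(\gamma(\epsilon_1),\dots,\gamma(\epsilon_{i-1}))$, and it moves to state $0$ on completion.

Take a decreasing sequence $\delta_s>0$ and numbers $K_s$ with $\PP(|\epsilon|>K_s)\le\delta_s$. Adding a constant to all shifts of a rule does not change its $\|M_n\|$. So for the machines below we may arrange that $u_s\ge K_s+1$. Choose $\sigma_s>0$ increasing so fast that the intervals $I_s=\sigma_s[u_s-K_s,u_s+K_s]$ are disjoint and
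\begin{equation}\label{err}
\PP(\sigma_t(u_t+\epsilon)\in I_s)\le\delta_s
\end{equation}
for $t<s$. For $t>s$, (\ref{err}) follows from the choice of $K_t$. Put $S(x)=\Psi(s,x/\sigma_s-u_s)$ on $I_s$, and $S(x)=0$ outside these intervals. Define
\[
\sigma(x)=\sigma_{S(x)},\qquad\mu(x)=\sigma_{S(x)}u_{S(x)} .
\]
In this model $S_i=S(X_i)$ is a Markov chain and $U_i=u_{S_{i-1}}$. The chain follows the machine whenever $|\epsilon_i|\le K_{S_{i-1}}$. Taking a single rule that starts in state $0$, and letting $\delta_0\to0$, proves (a).

For (b), note that $\E Z\le2[\sup_tt^2\PP(Z>t)]^{1/2}$ for $Z\ge0$. Hence there are rules $j=1,2,\dots$ of lengths $n_j$, and numbers $t_j$, such that $\pi_j=\PP(\|M_{n_j}\|>t_j)$ satisfies $t_j^2\pi_j\ge4^jn_j$. Fix a set $B$ with $p=\PP(\epsilon\in B)\in(0,1)$. Let $l_j$ be the least integer with $p^{l_j}\le2^{-j}/n_j$, and let $n_j$ grow so fast that the $l_j$ are distinct.

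Build a machine with a ladder of states whose rung $0$ is state $0$. From rung $l$ it climbs one rung if $\epsilon\in B$. Otherwise it starts rule $j$ if $l=l_j$, and returns to $0$ if there is no such $j$. Since $\sum_jp^{l_j}n_j<\infty$, its mean time $h(s)$ to reach $0$ from $s$ is finite. Put $h(0)=0$, and let $\bar h(s)$ be the maximum of $h$ over the successors of $s$. Choose the $\delta_s$ so that
\begin{itemize}
\item $\sum_s\delta_s\bar h(s)\le1/2$;
\item $\delta_s\le2^{-l-2}\min(p,1-p)$ at rung $l$;
\item $\delta_s\le\pi_j/(2n_j)$ at the states of rule $j$.
\end{itemize}
By (\ref{err}), $\E(h(S_1)|S_0=s)\le h(s)-1/2$ for $s\ne0$, and this expectation is finite for $s=0$. By Foster's criterion, state $0$ is positive recurrent. The stationary chain on its class gives the stationary ergodic solution $X_i=\sigma_{S_{i-1}}(u_{S_{i-1}}+\epsilon_i)$.

Let $\PP_0$ denote conditioning on $S_0=0$, and let $\Xi_1,\Xi_2,\dots$ be the iid increments of $M$ between visits to $0$. The last two conditions on $\delta_s$ give
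\[
\PP_0(\|\Xi_1\|>t_j-l_j-1)\ge(1-p)p^{l_j}\pi_j/4\ge p(1-p)2^{j-2}/t_j^2 .
\]
Here $t_j\ge2^j\sqrt{n_j}$ and $l_j=O(j+\log n_j)$. So $t^2\PP_0(\|\Xi_1\|>t)$ is unbounded.

Suppose that $\|M_n\|=O_{\PP}(\sqrt n)$. Since $\PP(S_0=0)>0$, there is $A$ with $\PP_0(\|M_l\|>A\sqrt n)\le1/4$ for all $l\le n$. Apply the strong Markov property at the first visit to $0$ at which $\|M\|>2A\sqrt n$. It shows that such a visit occurs by time $n$ with probability at most $1/3$. For some $\kappa>0$, at least $\kappa n$ cycles are completed by time $n$ with probability tending to one. Thus $\PP_0(\max_{i\le\kappa n}\|\Xi_i\|>4A\sqrt n)\le1/2$ for large $n$. This gives $\PP_0(\|\Xi_1\|>4A\sqrt n)=O(1/n)$, a contradiction. \eop

\subsection{Rate of the convolution c.d.f.\ estimate}

The lemmas combine into the two main results.

\hd{Theorem 1A.} {\it Under Assumption 1, for all $n\ge1$ and $y\ge1$,
\[
\PP\Big\{\Delta_n>C\Big(\lambda_n^*+\sqrt{y/n}\Big)\Big\}\le e^{-y}.
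\]
If Assumption 2 also holds, then}
\[
\PP\Big\{\Delta_n>C\Big(\lambda_n+\sqrt{(y+\log k)/n}\Big)\Big\}\le e^{-y}.
\]

\pf Let $\lambda$ be the larger of $\sqrt{(y+\log k)/n}$ and $\lambda_n$ in Case I, and the larger of $\sqrt{y/n}$ and $\lambda_n^*$ in Case II. Then $\bar D(\lambda)\le n\lambda^2$. By (\ref{dec}) and (\ref{dkw}), it suffices to show that $\|M_n\|\le Cn\lambda$ outside probability $e^{-y}/2$. This is trivial if $\lambda\ge1/2$.

If $F$ has an atom $a$ of mass at least $1/2$, then $D(\lambda)<\infty$ forces $\PP(\epsilon\ne a)\le\lambda$. In that case $\|M_n\|\le n\lambda+\sum_i\one\{\epsilon_i\ne a\}$, and Hoeffding's inequality applies. Otherwise use Lemma 4 with $h=0$ and with $z$ a large absolute multiple of $n\lambda^2$. By Lemma 2 and $n\lambda^2\ge1+\log k$, every term of that bound is at most $Cn\lambda$. \eop

Recall that $R_n$ is the supremum of $\E\Delta_n$ over all models (\ref{model}) with innovation law $F$.

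\hd{Theorem 1B.} {\it (i) For every $F$ and $n$,
\[
c\lambda_n-2n^{-1/2}\le R_n\le C(\lambda_n\log^*n+n^{-1/2}).
\]
(ii) Under Assumption 2, $R_n\le C(\lambda_n+\sqrt{\log(2k)/n})$.

\noindent(iii) For non-degenerate $F$, $R_n\to0$ if and only if $F$ is continuous.

\noindent(iv) There is an absolutely continuous $F$ with compact support for which $\lambda_n=O(n^{-1/2})$ and $\sqrt nR_n\to\infty$.}

\pf The upper bounds follow by integrating Theorem 1A and using (\ref{star}). By (\ref{dec}), (\ref{dkw}) and Lemma 7(a), $R_n\ge\Gamma_n/n-2n^{-1/2}$. Lemma 5 then gives the lower bound. Lemma 6 gives (iv), since $\lambda_n\le\sqrt{D(0)/n}$.

If $F$ is continuous, then $q$ vanishes at $0$ and at $\infty$. So $D^*(\lambda)<\infty$ for all $\lambda>0$, and $\lambda_n^*\to0$. If $F$ has an atom, then $\lambda_n\ge q(0)>0$. This proves (iii). \eop

\section{Specification Test}

The test of Kim and Kim (2016) is built on a smoothed version of the process
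\[
V_n(x)=\sqrt n\big(\hat F_e(x)-\hat F_c(x)\big).
\]
For a stationary solution, let $H$ and $F_Y$ be the c.d.f.s of $U_1$ and $Y_1$, and put
\[
d_i(x)=\one\{Y_i\le x\}-F(x-U_i)-H(x-\epsilon_i)+F_Y(x).
\]
Consider the following properties of a non-degenerate $F$.
\begin{enumerate}
\item[(a)] $D(0)<\infty$.
\item[(b)] $R_n=O(n^{-1/2})$.
\item[(c)] For every stationary ergodic solution of every model (\ref{model}), $V_n\Rightarrow Z$ in $\ell^\infty(\R)$, where $Z$ is a tight centered Gaussian process with covariance $\E\,d_1(x)d_1(x')$.
\item[(d)] For every such solution, $\|V_n\|=O_{\PP}(1)$.
\end{enumerate}

\hd{Theorem 2.} {\it Under Assumption 2, properties (a)--(d) and condition (\ref{log}) are equivalent. For any non-degenerate $F$, $D^*(0)<\infty$ implies (b)--(d), and each of (b)--(d) implies (a).}

\pf (i) Each of (b) and (c) implies (d). If $D(0)=\infty$, then $D(A/\sqrt n)>A^2$ for each $A>0$ and all large $n$, so $\sqrt n\lambda_n\to\infty$. Lemmas 5 and 7(b), with (\ref{dec}), show that (d) fails. Hence (d) implies (a).

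(ii) Suppose that $\bar D(0)<\infty$, in either case of Section 2.2. Theorem 1A gives (b). To prove (c), note that $Q(0)=0$. The scales $r_m$ do not depend on $\lambda$, and $\sum_{m\in\mathbb Z}2^{-|m|}L_m/w_m<\infty$ by Lemma 2. Given $\delta>0$, use Lemma 4 with $\lambda=\delta/\sqrt n$ and $z=2$. For a large fixed $h$,
\[
\limsup_{n\to\infty}\PP\big\{\|M_n-(\Pi_h-\Pi_{-h})M_n\|>C\delta\sqrt n\big\}\le C\delta^2 .
\]
The function $(\Pi_h-\Pi_{-h})M_n$ is constant on each cell of $\mathcal V_h$. On a cell inside $v\in\mathcal V_{-h}$, its second moment is at most $n\PP(Y_1\in v)$. So, if $K$ is a multiple of $r_{-h}$,
\[
\E\sup_{x\notin(-K,K]}n^{-1}|(\Pi_h-\Pi_{-h})M_n(x)|^2\le\frac{r_{-h}}{r_h}\,\PP(Y_1\notin(-K,K]),
\]
which tends to zero as $K\to\infty$. Thus there is a finite partition of $\R$ on whose members the oscillation of $M_n/\sqrt n$ is arbitrarily small, with arbitrarily high limiting probability. The marginals are tight, so $M_n/\sqrt n$ is asymptotically tight (van der Vaart and Wellner, 1996, Theorem 1.5.6).

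Let $\alpha_n=\sqrt n(F_n-F)$. By Donsker's theorem, $\alpha_n$ is uniformly close, with high probability, to a step function with a fixed number of steps and heights $O_\PP(1)$. By ergodicity, $\|H_n-H\|\to0$. Hence $\sup_x|\int\alpha_n(x-u)\,d(H_n-H)(u)|=o_\PP(1)$. Now (\ref{dec}) gives, uniformly in $x$,
\[
V_n(x)=\frac{M_n(x)}{\sqrt n}-\int\alpha_n(x-u)\,dH(u)+o_\PP(1)=\frac1{\sqrt n}\sum_{i=1}^nd_i(x)+o_\PP(1).
\]
Both processes in the middle expression are asymptotically tight. The $d_i(x)$ are bounded, stationary and ergodic martingale differences. The martingale central limit theorem and the Cram\'er--Wold device give (c).

(iii) It remains to compare (a) with (\ref{log}). For non-degenerate $F$, (a) says that $\int_0^1Q\,dr/r$ and $\int_1^\infty(1-Q)\,dr/r$ are finite. Let $a_0$ be a median. Once $Q(r)>1/2$,
\[
\PP(|\epsilon-a_0|>r)\le1-Q(r)\le\PP(|\epsilon|>r/2).
\]
So the second integral is finite exactly when $\E\log^+|\epsilon|<\infty$. Since $\PP(|\epsilon-a|\le r)\le2Q(r)$, finiteness of the first gives $\E\log^-|\epsilon-a|<\infty$ for all $a$.

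Conversely, let Assumption 2 hold and let $r\le1$. An interval of length $r$ at distance more than $\sqrt r$ from the break points has mass at most $\sqrt r$, by comparison of slopes. Hence
\[
Q(r)\le\sqrt r+\max_{1\le l\le k}\PP(|\epsilon-a_l|\le2\sqrt r),
\]
and (\ref{log}) makes the first integral finite. \eop

\hd{Remark 1.} Under (c), $\int V_n^2\,d\pi\Rightarrow\int Z^2\,d\pi$ for every probability measure $\pi$. The law of $Z$ depends only on $H$ and $F$, and contains no long-run variance. The necessity in Theorem 2 concerns the uniform norm: the integrated statistic is $O_\PP(1)$ for every $F$, because $\E M_n(x)^2\le n/4$.

\hd{Remark 2.} Assumption 2 cannot be dropped from the equivalence. By Lemma 7(b), the law of Lemma 6 satisfies (a) but not (d). The least concave majorant of its concentration function $Q$ lies between $Q$ and $2Q$, by subadditivity. This majorant is the c.d.f., and also the concentration function, of a decreasing density that satisfies (a)--(d). So the order of magnitude of $Q$ does not decide the root-$n$ property in general.

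\medskip
The bound of Theorem 1A can be estimated from the residuals. Consider
\[
H_0:\ (\mu,\sigma)=(\mu_\theta,\sigma_\theta)\ \text{ for some }\theta\in\Theta ,
\]
with $\Theta$ arbitrary and $F$ unknown. For each $\theta$, compute the variables in (\ref{add}), the residuals and the distance $\Delta_n(\theta)$. Let $\hat\lambda_n(\theta)$ be the number $\lambda_n^*$ of the empirical law of these residuals. Given $\alpha\in(0,1)$, reject $H_0$ if
\begin{equation}\label{test}
\Delta_n(\theta)>C_0\Big(\hat\lambda_n(\theta)+\sqrt{\log(3/\alpha)/n}\Big)\quad\text{for all }\theta\in\Theta .
\end{equation}

\hd{Theorem 3.} {\it For a suitable absolute constant $C_0$, the test (\ref{test}) has level at most $\alpha$ for every $n$, every $F$ and every solution of the null model. If $D^*(0)<\infty$, the critical value at the true $\theta$ is $O_\PP(n^{-1/2})$.}

\pf If $F$ is degenerate, then $\Delta_n=\hat\lambda_n=0$ at the true $\theta$ and there is nothing to prove. Suppose that two c.d.f.s satisfy $\|F-\tilde F\|\le\kappa$, so that $|q-\tilde q|\le2\kappa$. Put $\lambda=\max(\tilde\lambda_n^*,2\kappa)$. Where $q>2\lambda$, we have $\tilde q>\lambda$ and $q/2\le\tilde q\le2q$. Since $\log^*(2x)\le2\log^*x$,
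\[
D^*(3\lambda)\le8\tilde D^*(\lambda)\le n(3\lambda)^2,\qquad\text{so}\qquad\lambda_n^*\le3\max(\tilde\lambda_n^*,2\kappa).
\]
At the true $\theta$ take $\tilde F=F_n$ and $y=\log(3/\alpha)$. By (\ref{dkw}), we may take $\kappa=\sqrt{y/(2n)}$ outside probability $2\alpha/3$. The bound of Theorem 1A fails with probability at most $\alpha/3$. Outside these two events the inequality in (\ref{test}) fails at the true $\theta$. The last claim follows by exchanging $F$ and $F_n$. \eop

The parameter is handled here by inversion, and no claim is made about plugging in an estimate of it. The constant $C_0$ has not been optimized.

\section{Examples}

\hd{Regular laws.} Suppose that $Q(r)=O(|\log r|^{-a})$ as $r\to0$ and $\E(\log^+|\epsilon|)^a<\infty$, for some $a>1$. Then $D^*(0)<\infty$. This covers every bounded density with a moment of some positive order, and hence the innovation laws of Kim and Kim (2016). For all these laws the root-$n$ bound holds uniformly over the dynamics, and the limit theorem needs only stationarity and ergodicity.

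\hd{No universal constant.} For a decreasing density on $(0,\infty)$ we have $Q=F$, and $D(0)$ is the mean absolute deviation of $\log\epsilon$ from its median. If it is finite, then $\sqrt n\lambda_n\to\sqrt{D(0)}$. For gamma innovations with small shape $a$, the lower and upper limits of $\sqrt nR_n$ are therefore both of order $a^{-1/2}$. In contrast with (\ref{dkw}), no constant serves all unimodal laws.

\hd{Slower rates.} Let $F$ have a decreasing density on $(0,1)$ with $F(r)\asymp(\log1/r)^{-a}$ as $r\to0$. Theorem 1B gives
\[
R_n\asymp n^{-a/(1+a)}\ \ (0<a<1),\qquad R_n\asymp\sqrt{\frac{\log n}n}\ \ (a=1),\qquad R_n=O(n^{-1/2})\ \ (a>1).
\]
The same rates hold for a bounded decreasing density on $(0,\infty)$ with $1-F(r)\asymp(\log r)^{-a}$ as $r\to\infty$. A bounded density alone is thus not enough.

\hd{Comparison with bracketing.} Let the density be decreasing on $(0,1)$, with
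\[
F(r)\asymp(\log1/r)^{-1}(\log\log1/r)^{-b}\qquad(r\to0).
\]
An interval bracket has conditional $L^2$-size at most $u$ for every shift only if its length is at most $\chi(u^2)$. Even for bounded shifts, the resulting entropy integral $\int_0^{1/2}\sqrt{\log(1/\chi(u^2))}\,du$ is finite only for $b>2$. By Theorem 2 the exact condition is $b>1$.

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}\small
\item A\"{i}t-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. {\it Review of Financial Studies} 9.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. {\it Conference on Learning Theory}.
\item Corradi, V. and Swanson, N. R. (2005). Bootstrap specification tests for diffusion processes. {\it Journal of Econometrics} 124.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Annals of Probability} 3.
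\item Haghtalab, N., Roughgarden, T. and Shetty, A. (2024). Smoothed analysis with adaptive adversaries. {\it Journal of the ACM} 71.
\item Kim,~K.~H. and Kim, J. (2016). Specification test based on convolution-type distribution function estimates for non-linear auto-regressive processes. arXiv:1603.00800.
\item Kim,~K.~H., Koul, H. L. and Kim, J. (2023). A specification test based on convolution-type distribution function estimates for non-linear autoregressive processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}. Emerald.
\item Kim,~K.~H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. {\it Econometric Theory} 31.
\item Koul, H. L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. {\it Annals of Statistics} 22.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Annals of Probability} 18.
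\item Mineiro, P. and Howard, S. R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. {\it Advances in Neural Information Processing Systems} 36.
\item Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. {\it Annals of Probability} 28.
\item Pritsker, M. (1998). Nonparametric density estimation and tests of continuous time interest rate models. {\it Review of Financial Studies} 11.
\item Rakhlin, A., Sridharan, K. and Tewari, A. (2011). Online learning: stochastic, constrained, and smoothed adversaries. {\it Advances in Neural Information Processing Systems} 24.
\item Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. {\it Probability Theory and Related Fields} 161.
\item Truquet, L. (2019). Root-$n$ consistent estimation of the marginal density in semiparametric autoregressive time series models. {\it Bernoulli} 25; arXiv:1610.09272.
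\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\it Annals of Statistics} 23.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Wu, W. B. (2008). Empirical processes of stationary sequences. {\it Statistica Sinica} 18.
\end{list}

\end{document}
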